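\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\nrm}[1]{|\!|\!|{#1}|\!|\!|}
\def\C{{\mathbb C}}
\def\Ch{\widehat{\mathbb C}}
\def\R{{\mathbb R}}
\def\F{{\mathbb F}}
\def\S{{\mathbb S}}
\def\PP{{\mathbf P}}
\def\Pol{{\mathbb P}}
\def\W{{\mathcal W}}
\def\cO{{\mathcal O}}
\def\cL{{\mathcal L}}
\def\cH{{\mathcal H}}
\def\cM{{\mathcal M}}
\def\lam{\lambda}
\def\GL{\mathrm{GL}}
\def\adj{\mathrm{adj}\,}
\def\pf{\noindent{\bf Proof: }}
\def\eproof{\hfill$\blacksquare$\medskip}

\title{A converse to the eigensymmetry of palindromic matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} Palindromic matrix polynomials have paired eigenvalues, and away from the unit circle their structured and unstructured backward errors are comparable. We prove a converse. Consider a complex linear space of matrix polynomials and a point that is a simple eigenvalue of one member and not an eigenvalue of another. Suppose that at this point the structured backward error of eigenpairs is at most a constant times the unstructured one. Then, up to rational equivalence, every pairing of generic eigenvalues that the space enforces comes from a substitution in the variable, possibly combined with $T$-palindromic structure. Under the same assumption we characterize the real linear spaces with the eigensymmetry $\lam\mapsto1/\lam$ or $\lam\mapsto1/\overline\lam$.

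For complex linear spaces of pencils with the eigensymmetry $\lam\mapsto 1/\lam$ and a simple eigenvalue not shared by all members, we deduce three results. The ratio of the two backward errors is always unbounded. In the Frobenius norm, no two such spaces improve on the constant $\sqrt2$ obtained by switching between $T$-palindromic and $T$-anti-palindromic pencils. Any such space that allows deflation is equivalent to a subspace of one of these two classes. The main tool is an extension of Frobenius's theorem on determinant preservers to all transitive spaces of complex matrices.

\medskip\noindent{\bf Keywords.} Structured backward error, palindromic matrix polynomial, eigensymmetry, structured linearization, determinant preserver

\medskip\noindent{\bf AMS subject classification:} 15A22, 15A86, 65F15, 65F35, 14M12.

\section{Introduction}

Let $\Pol_m$ be the space of polynomials $P(z)=\sum_{j=0}^m z^jA_j$ with $A_j\in\C^{n\times n}$. A pair $(\lam,x)$ with $x\ne0$ is an eigenpair of $P$ when $P(\lam)x=0$. The backward error of an approximate eigenpair is the size of the smallest perturbation of $P$ that makes it exact. If $P$ lies in a linear space $\S\subset\Pol_m$ and the perturbation must lie in $\S$ too, one obtains the structured backward error. The usual reason for imposing this restriction is that membership of $\S$ forces a symmetry on the spectrum. For $*\in\{T,H\}$, the $*$-palindromic polynomials ($A_{m-j}=A_j^*$) and the $*$-anti-palindromic polynomials ($A_{m-j}=-A_j^*$) have eigenvalues in pairs $(\lam,1/\lam^*)$.

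Structured linearizations of these polynomials were constructed by Mackey, Mackey, Mehl and Mehrmann \cite{good}. Adhikari \cite{adh} studied the structured backward errors of their eigenpairs; see \cite{aa} for other structures. For $T$-palindromic pencils the ratio of structured to unstructured backward error blows up near $-1$, and for $T$-anti-palindromic pencils it blows up near $1$. The recommendation of \cite{adh} is therefore to use the first kind of linearization when $\mathrm{Re}\,\lam\ge0$ and the second when $\mathrm{Re}\,\lam\le0$, at the cost of a factor $\sqrt2$. Later work gave further backward error formulas \cite{llw,bkms}, obstructions to palindromic linearization in even degree \cite{smith}, and a global structured error analysis in odd degree \cite{dpv}.

In all of this work the structure is given in advance. Yet what is wanted of a structure, particularly for a linearization, is that it enforce the eigensymmetry and that it not inflate backward errors. Do other linear structures have these two properties? Could one of them replace the two classes of pencils used in \cite{adh}?

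We call $\S$ \emph{admissible} if the ratio of the two backward errors is bounded at a single point $\lam_0$ that is a simple eigenvalue of one member of $\S$ and not an eigenvalue of another. No relation between the coefficients is assumed. Our main result, Theorem~\ref{pairing}, writes every admissible complex space in the form
\[
P(z)=U(z)\,Q_P(\psi(z))\,V(z),\qquad P\in\S,
\]
with fixed rational $U,V,\psi$. Either the substitution $\psi$ accounts for all pairings of generic eigenvalues, or the $Q_P$ are $T$-palindromic and this accounts for the rest. The form of the pairing is a conclusion of the theorem, not a hypothesis.

Theorem~\ref{recip} treats admissible real linear spaces with the eigensymmetry $\lam\mapsto1/\lam^*$. Under a further nondegeneracy condition at every point of the Riemann sphere, the rational factors become constant and five classes remain (Theorem~\ref{const}). For complex linear spaces of pencils with the eigensymmetry $\lam\mapsto1/\lam$ and a simple eigenvalue not shared by all members, we then show that one space never suffices and that the constant $\sqrt2$ is optimal for two. We also show that, up to equivalence, those which allow deflation lie in the two classes of \cite{adh}.

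The proofs rest on a statement about determinants. Frobenius \cite{frob} showed that a linear map of $\C^{n\times n}$ preserving the determinant has the form $X\mapsto UXV$ or $X\mapsto UX^TV$. Analogues are known for symmetric matrices \cite{eaton} and for subspaces of codimension less than $n-1$ \cite{dsp}. Determinantal representations of \emph{general} determinantal varieties are studied in \cite{rv,kmr}. Theorem~\ref{frobenius} gives Frobenius's conclusion on \emph{every} transitive space of complex matrices. Such a space can have dimension as small as $2n-1$, as the Hankel matrices do. To our knowledge this theorem is new. Its proof uses the incidence variety from Eisenbud's theory of $1$-generic matrices \cite{eis} and the classical link between determinants and line bundles on plane curves \cite{beau}.

Section~\ref{sec2} introduces admissible structures. Section~\ref{sec3} contains the determinant theorem and the characterizations, and Section~\ref{sec4} applies them to pencils. Auxiliary lemmas are proved in the Appendix.

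\section{Eigensymmetry and admissible structures}\label{sec2}

Let $m,n\ge1$ and $\Ch=\C\cup\{\infty\}$, and put $P(\infty)=A_m$. A polynomial $P\in\Pol_m$ is regular if $\det P\not\equiv0$. In that case $\infty$ counts as an eigenvalue of multiplicity $mn-\deg\det P$. For scalars we write $\lam^T=\lam$ and $\lam^H=\overline\lam$.

A \emph{structure} is a real linear subspace $\S\subset\Pol_m$. It is \emph{complex} if it is a complex subspace. It has \emph{$*$-eigensymmetry} if, for every regular $P\in\S$ and every $\lam\in\Ch$, the points $\lam$ and $1/\lam^*$ have the same algebraic multiplicity.

We use the norm $\nrm{P}=(\sum_j\|A_j\|_F^2)^{1/2}$ and the vectors
\[
\Lambda(\lam)=[1,\lam,\ldots,\lam^m]^T,\qquad \Lambda(\infty)=[0,\ldots,0,1]^T.
\]
For $P\in\S$, $\lam\in\C$ and $\|x\|_2=1$, the two backward errors are
\[
\eta(\lam,x,P)=\frac{\|P(\lam)x\|_2}{\|\Lambda(\lam)\|_2},\qquad
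\eta^\S(\lam,x,P)=\min\{\nrm{\Delta}:\Delta\in\S,\ (P+\Delta)(\lam)x=0\}.
\]
Let $\kappa_\S(\lam)$ be the least constant $c\ge0$ such that $\eta^\S(\lam,x,P)\le c\,\eta(\lam,x,P)$ for all $P\in\S$ and all unit $x$, and put $\kappa_\S(\lam)=\infty$ if there is none. Finiteness of $\kappa_\S(\lam)$ does not depend on the choice of norms.

Consider the real linear map
\[
E_{\lam,x}:\S\to\C^n,\qquad \Delta\mapsto\Delta(\lam)x/\|\Lambda(\lam)\|_2,
\]
and its pseudoinverse $E_{\lam,x}^+$. Then $\eta=\|E_{\lam,x}P\|_2$ and $\eta^\S=\nrm{E_{\lam,x}^+E_{\lam,x}P}$. Hence, for $c>0$,
\begin{equation}\label{gap}
\kappa_\S(\lam)\le c\iff\mbox{no $E_{\lam,x}$ has a singular value in }(0,1/c).
\end{equation}
The unit sphere is compact and connected, so $\kappa_\S(\lam)$ is finite exactly when the rank of $E_{\lam,x}$ does not depend on $x$.

\begin{definition}
A point $\lam_0\in\C$ is a \emph{movable simple eigenvalue} of $\S$ if it is a simple eigenvalue of a regular $P_1\in\S$ and $P_0(\lam_0)$ is invertible for some $P_0\in\S$. The structure $\S$ is \emph{admissible} if it has a movable simple eigenvalue $\lam_0$ with $\kappa_\S(\lam_0)<\infty$.
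\end{definition}

For $n\ge2$ the $*$-palindromic and $*$-anti-palindromic classes are admissible. Indeed, $P(\lam)$ is an arbitrary matrix when $|\lam|\ne1$, and a direct sum of a generic antidiagonal $2\times2$ member and scalar members has simple eigenvalues off the unit circle.

A family of $n\times n$ matrices over an algebraically closed field is \emph{transitive} if there are no nonzero vectors $x,y$ with $y^TAx=0$ for all members $A$. Equivalently, for each $x\neq0$ the vectors $Ax$ span the whole space. Transposition and multiplication by fixed invertible matrices preserve transitivity. Put
\[
\Omega_\S=\{\lam\in\Ch:\ \{P(\lam):P\in\S\}\mbox{ is transitive}\}.
\]
For a complex structure, $\lam\in\Omega_\S$ means that structured perturbations can produce every residual at every pair $(\lam,x)$. We write $K=\C(z)$ and let $\overline K$ be an algebraic closure of $K$.

\begin{lemma}\label{trans}
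If $\S$ is admissible, then $\Ch\setminus\Omega_\S$ is finite, and $\S$ is transitive as a family of matrices over $\overline K$.
\end{lemma}

\pf Let $d=\dim_\R\S$ and let $r$ be the common real rank of the maps $E_{\lam_0,x}$. The pairs $(P,[x])$ with $P(\lam_0)x=0$ form a vector bundle over the complex projective space $\PP^{n-1}$, of total real dimension $2n-2+d-r$. The condition $\mathrm{rank}\,P(\lam_0)=n-1$ defines a nonempty open subset of this bundle. On that subset the projection to $\S$ is injective, and its image lies in the set $\det P(\lam_0)=0$, which has empty interior. By invariance of domain, $2n-2+d-r<d$. Thus $r\ge2n-1$, so the range of $E_{\lam_0,x}$ spans $\C^n$ over $\C$, and $\lam_0\in\Omega_\S$.

By the Nullstellensatz, a family is transitive if and only if, for some $k$, the multiples of the bilinear forms $y^TAx$ span all forms of bidegree $(k,k)$ in $(x,y)$. For the forms $y^TP(z)x$, with $P$ in a basis of $\S$, this says that a certain matrix over $\C[z]$ has full row rank. For a suitable $k$, one of its maximal minors is nonzero at $\lam_0$. That minor is nonzero in $\overline K$ and has finitely many zeros in $\C$. \eproof

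\begin{lemma}\label{movable}
If a complex structure has a movable simple eigenvalue, then all but finitely many points of $\C$ are movable simple eigenvalues.
\end{lemma}

\pf These points form a constructible set by Chevalley's theorem, so it suffices to find infinitely many. For small $t$, the polynomial $P_1+tP_0$ has a simple eigenvalue $\lam(t)$, analytic in $t$, with $\lam(0)=\lam_0$ and $P_0(\lam(t))$ invertible. It is not constant, because $\det(P_1(\lam_0)+tP_0(\lam_0))$ is a nonzero polynomial in $t$. \eproof

\section{Structures with paired eigenvalues}\label{sec3}

\subsection{Determinant preservers on transitive spaces}

Part (i) of the next theorem is known \cite{eis}, and we prove it on the way to (ii). The facts used about divisors, projective bundles and Bertini's theorem can be found in \cite{hart}.

\begin{theorem}\label{frobenius}
Let $\W$ be a finite-dimensional space over an algebraically closed field $\F$ of characteristic zero. Let $A:\W\to\F^{n\times n}$ be a linear map with transitive image, and put $f=\det A$.
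\begin{itemize}
\item[(i)] The polynomial $f$ is nonzero and irreducible.
\item[(ii)] If $B:\W\to\F^{n\times n}$ is linear and $\det B=f$, then there are $U,V\in\GL_n(\F)$ such that $B=UAV$ or $B=UA^TV$.
\end{itemize}
\end{theorem}

\pf The case $n=1$ is clear, so let $n\ge2$. By adding a summand on which $A$ and $B$ vanish, we may assume that $N=\dim\W\ge n+2$.

\emph{The incidence variety.} Set
\[
Z=\{([w],[x])\in\PP(\W)\times\PP^{n-1}:A(w)x=0\}.
\]
By transitivity, $Z$ is a projective bundle over $\PP^{n-1}$ with fibre $\PP^{N-n-1}$. It is therefore smooth and irreducible of dimension $N-2$. Its image in $\PP(\W)$ is the zero set $X$ of $f$. Hence $f\ne0$, and $X$ is an irreducible hypersurface of the same dimension as $Z$.

Let $\Sigma\subset X$ be the locus where $\mathrm{rank}\,A\le n-2$. The fibres of $Z$ over $\Sigma$ have positive dimension, so their union is a proper closed subset of $Z$, and $\dim\Sigma\le N-4$. At a point $[w]\in X\setminus\Sigma$ we have $\adj A(w)=xy^T\ne0$. The differential of $f$ there is $w'\mapsto y^TA(w')x$, which is nonzero by transitivity. Thus $f$ has no repeated factor, and (i) follows.

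The map $Z\to X$ is an isomorphism over $X\setminus\Sigma$. A general plane in $\PP(\W)$ misses $\Sigma$ and, by Bertini's theorem, meets $X$ transversally in a smooth curve $\Gamma$ of degree $n$. We regard $\Gamma$ as a curve in $Z$.

The Picard group of $Z$, written additively, is freely generated by the pullbacks $\cL$ and $\cH$ of the hyperplane bundles of $\PP^{n-1}$ and $\PP(\W)$. If $a\cL+b\cH$ has a nonzero section, restriction to a general fibre of $Z\to\PP^{n-1}$ shows that $b\ge0$.

\emph{The kernels of $B$.} The differential of $f$ also equals $w'\mapsto\mathrm{tr}(\adj B(w)\,B(w'))$. Hence $B$ has rank $n-1$ on $X\setminus\Sigma$. The kernels of $B$ and $B^T$ thus define rational maps from $Z$ to $\PP^{n-1}$ that are regular over $X\setminus\Sigma$. Since $Z$ is smooth, these maps are given by vectors $\xi$ and $\xi'$ of sections of line bundles
\[
\cM=a\cL+b\cH,\qquad \cM'=a'\cL+b'\cH,
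\]
where neither vector vanishes along a divisor. They vanish only at points of indeterminacy, and so not on $\Gamma$.

On $Z$ we have $\adj B=t\,\xi\,\xi'^T$ for a nonzero rational section $t$ of $(n-1)\cH-\cM-\cM'$. Along each prime divisor some entry of $\xi\xi'^T$ is generically nonzero, so $t$ has no poles. Therefore
\begin{equation}\label{bb}
b\ge0,\qquad b'\ge0,\qquad b+b'\le n-1.
\end{equation}
The restrictions of $\cL,\cM,\cM'$ to $\Gamma$ are the duals of the kernel bundles of $A,B,B^T$. By Lemma~\ref{curve}, each has degree $n(n-1)/2$, while $\cH$ has degree $n$ on $\Gamma$. It follows that
\begin{equation}\label{ab}
2b=(1-a)(n-1),\qquad 2b'=(1-a')(n-1).
\end{equation}
Suppose that $b$ and $b'$ are both positive. Then (\ref{bb}) and (\ref{ab}) force $b=b'=(n-1)/2$ and $a=0$. So $\cM|_\Gamma=\cO_\Gamma(b)$ with $b\ge1$, and $\cM|_\Gamma(-1)$ has a nonzero section. This contradicts Lemma~\ref{curve}.

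After replacing $B$ by $B^T$ if necessary, we therefore have $b=0$ and $a=1$, that is, $\cM=\cL$. The sections of $\cL$ are the linear forms in $x$. Hence $\xi=Vx$ for a constant matrix $V\ne0$, and
\[
A(w)x=0\quad\Longrightarrow\quad B(w)Vx=0.
\]

\emph{The equivalence.} The formulas $w\mapsto A(w)x$ and $w\mapsto B(w)Vx$ define two bundle maps $\W\otimes\cO\to\cO(1)^n$ on $\PP^{n-1}$. The first is surjective, and the second vanishes on its kernel. So the second is the first followed by an endomorphism of $\cO(1)^n$, which is a constant matrix $U$. Thus $BV=UA$, and $U,V$ are invertible by Lemma~\ref{schur}. \eproof

For the rest of this section $\S$ is admissible, unless stated otherwise. With $P_0$ as in the definition, put
\[
C_P=P_0^{-1}P\in K^{n\times n},\qquad d_P=\det C_P\in K,\qquad P\in\S.
\]
The family $\{C_P\}$ is transitive over $\overline K$ by Lemma~\ref{trans}. Moreover $C_{P_0}=I$, and $d_{P_1}$ is not constant.

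\subsection{Arbitrary pairings and $T$-palindromic matrix polynomials}

We say that $\S$ \emph{pairs $\lam$ with $\mu$} if every $P\in\S$ with $\det P(\lam)=0$ also has $\det P(\mu)=0$. A substitution always creates pairings: the matrix functions $Q(\psi(z))$ pair any two points with the same value of $\psi$. For admissible complex structures there is only one other source.

\begin{theorem}\label{pairing}
Let $\S$ be an admissible complex structure. There are a nonconstant $\psi\in K$, matrices $U,V\in\GL_n(K)$, an integer $\ell$ and a linear map $P\mapsto Q_P$ from $\S$ to $\Pol_\ell$ such that
\[
P(z)=U(z)\,Q_P(\psi(z))\,V(z)\qquad\mbox{for all }P\in\S,
\]
and one of the following holds, for $\lam,\mu$ outside a fixed finite set.
\begin{itemize}
\item[(a)] $\S$ pairs $\lam$ with $\mu$ if and only if $\psi(\mu)=\psi(\lam)$.
\item[(b)] Every $Q_P$ is $T$-palindromic, and $\S$ pairs $\lam$ with $\mu$ if and only if $\psi(\mu)=\psi(\lam)$ or $\psi(\mu)=1/\psi(\lam)$.
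\end{itemize}
\end{theorem}

\pf Let $K_0\subset K$ be the field generated over $\C$ by the $d_P$. Let $K_1\subset K$ be the field generated over $\C$ by the traces of all products of the $C_P$. Newton's identities give $K_0\subset K_1$. By L\"uroth's theorem, $K_0=\C(\varphi)$ and $K_1=\C(\psi)$ with $\varphi,\psi$ nonconstant. In particular $K$ is a finite extension of $K_0$.

We first identify the pairings. Let $\lam,\mu\in\Omega_\S$ be finite points at which $P_0$ is invertible. By Theorem~\ref{frobenius}(i), the polynomials $P\mapsto d_P(\lam)$ and $P\mapsto d_P(\mu)$ on $\S$ are irreducible. Both take the value $1$ at $P_0$. So $\S$ pairs $\lam$ with $\mu$ exactly when these two polynomials coincide. The finitely many coefficients of the polynomial $P\mapsto d_P$ generate $K_0$. Each is a rational function of $\varphi$, and $\varphi$ is a rational function of them. Hence, outside a finite set,
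\begin{equation}\label{fibres}
\S\mbox{ pairs $\lam$ with $\mu$}\iff\varphi(\lam)=\varphi(\mu).
\end{equation}

Next we show that $[K_1:K_0]\le2$. An embedding $K_1\to\overline K$ that fixes $K_0$ extends to an embedding $\gamma:K\to\overline K$. The linear maps $P\mapsto C_P$ and $P\mapsto\gamma(C_P)$ have the same determinant. Apply Theorem~\ref{frobenius} on $\S\otimes_\C\overline K$. Since both maps send $P_0$ to $I$, there is $W\in\GL_n(\overline K)$ with
\begin{equation}\label{two}
\gamma(C_P)=WC_PW^{-1}\ \mbox{ for all }P,\qquad\mbox{or}\qquad
\gamma(C_P)=WC_P^TW^{-1}\ \mbox{ for all }P.
\end{equation}
In the first case $\gamma$ fixes $K_1$. In the second it sends the trace of each product to the trace of the reversed product, which determines $\gamma$ on $K_1$. So there are at most two embeddings, as claimed.

By Lemma~\ref{descent}, there is $V\in\GL_n(K)$ such that
\[
VC_PV^{-1}=R_P(\psi)
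\]
with rational matrices $R_P$ depending linearly on $P$. If $K_1=K_0$, take $\varphi=\psi$ and let $q$ be a common denominator of the $R_P$. Then (a) holds with $Q_P=qR_P$ and $U=P_0V^{-1}/q(\psi)$.

Suppose that $[K_1:K_0]=2$. The nontrivial automorphism of $K_1$ over $K_0$ acts on $\psi$ as a M\"obius involution. All such involutions are conjugate, so we may choose $\psi$ to be sent to $1/\psi$. We may then take $\varphi=\psi+1/\psi$. An extension $\gamma$ of this automorphism satisfies the second alternative in (\ref{two}). Hence the families $R_P(1/\psi)$ and $R_P(\psi)^T$ are simultaneously similar over $\overline K$.

Lemma~\ref{symmetrize} gives an invertible rational matrix $G$ such that $M_P=GR_P$ satisfies $M_P(1/t)^T=M_P(t)$. Let $q$ be a common denominator of the $M_P$. For large $j$, all the
\[
Q_P(t)=t^jq(t)q(1/t)M_P(t)
\]
are $T$-palindromic elements of $\Pol_{2j}$. Absorbing the fixed left factors into $U$ and using (\ref{fibres}), we obtain (b). \eproof

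\subsection{$T$-eigensymmetry and $H$-eigensymmetry}

Fix $*\in\{T,H\}$. Define an automorphism $\sigma$ of $K$ by $r^\sigma(z)=r(1/z^*)^*$. Apply it to matrices entrywise, without transposition, and put $X^\star=(X^\sigma)^T$. Thus $Q\in\Pol_\ell$ is $*$-palindromic if and only if $z^\ell Q^\star=Q$. The structure $\S$ need not be complex in this subsection.

\begin{theorem}\label{recip}
Let $\S$ be admissible and have $*$-eigensymmetry. Then at least one of the following holds.
\begin{itemize}
\item[(a)] There are $G\in\GL_n(K)$ and $\ell$ such that $GP$ is a $*$-palindromic element of $\Pol_\ell$ for every $P\in\S$.
\item[(b)] There are $U,V\in\GL_n(K)$ such that $P^\sigma V=UP$ for every $P\in\S$.
\end{itemize}
If $*=T$ and (b) holds, then $P(z)=U_1(z)Q_P(z+1/z)V_1(z)$ with fixed $U_1,V_1\in\GL_n(K)$ and matrix polynomials $Q_P$.
\end{theorem}

\pf Using real coordinates on $\S$, regard $g:P\mapsto d_P$ and $h:P\mapsto d_P^\sigma$ as forms of degree $n$ with coefficients in $K$. We claim that $g=h$.

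For regular $P$, eigensymmetry says that $d_P$ and $d_P^\sigma$ have the same zeros and poles, so their ratio does not depend on $z$. For singular $P$ both vanish. Choose $\mu\in\C$ that is not a pole of any coefficient, and let $g_\mu,h_\mu$ be the forms obtained by setting $z=\mu$. Then
\[
h\,g_\mu=h_\mu\,g
\]
at all real points, and hence identically. All four forms have degree $n$ and equal $1$ at $P_0$. The form $g$ is irreducible over $\overline K$ by Theorem~\ref{frobenius}(i). It does not divide $g_\mu$, since otherwise $g=g_\mu$ and every $d_P$ would be constant. So $g$ divides $h$, which proves the claim.

Now apply Theorem~\ref{frobenius}(ii) on $\S\otimes_\R\overline K$. As in (\ref{two}), the family $C_P^\sigma$ is simultaneously similar to $C_P^T$ or to $C_P$.

In the first case, Lemma~\ref{symmetrize} gives $G_1\in\GL_n(K)$ with $(G_1C_P)^\star=G_1C_P$. Then (a) holds with $G=z^jqq^\sigma G_1P_0^{-1}$ and $\ell=2j$, where $q$ is a common denominator of the $G_1C_P$ and $j$ is large.

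In the second case, the linear system $C_P^\sigma V=VC_P$ has a nonzero solution over $\overline K$, and hence over $K$. It is invertible by Lemma~\ref{schur}, and (b) holds with $U=P_0^\sigma VP_0^{-1}$.

Finally, (b) implies $C_P^\sigma=VC_PV^{-1}$. If $*=T$, the traces of all products of the $C_P$ therefore lie in $\C(z+1/z)$. Lemma~\ref{descent} gives the last assertion after denominators are cleared. \eproof

The rational factors can be removed when $\S$ degenerates nowhere. Table~\ref{five} lists the classes that result, with $J=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$.

\begin{table}[h]
\begin{center}\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|l|l|}
\hline
class & eigenvalue pairing & coefficients & restriction\\ \hline\hline
1 & $(\lam,1/\lam)$ & $A_{m-j}=A_j^T$ & $m$ even\\
2 & $(\lam,1/\lam)$ & $A_{m-j}=A_j$ & $m$ even\\ \hline
3 & $(\lam,1/\overline\lam)$ & $A_{m-j}=A_j^H$ & \\
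4 & $(\lam,1/\overline\lam)$ & $A_{m-j}=\overline{A_j}$ & \\
5 & $(\lam,1/\overline\lam)$ & $A_{m-j}=J\overline{A_j}J^{-1}$ & $n$ even\\ \hline
\end{tabular}
\caption{\label{five}The five classes of Theorem~\ref{const}.}
\end{center}
\end{table}

Each class has the stated eigensymmetry and satisfies $\Omega_\S=\Ch$. For classes 1 and 2, the middle coefficient gives transitivity at $\lam\ne0,\infty$, and the outer coefficients give it at $0$ and $\infty$. For classes 3--5, the values $P(\lam)$ fill $\C^{n\times n}$ off the unit circle, and fill a real form of $\C^{n\times n}$ on it. Class 4 is an instance of the conjugate-palindromic structures of \cite{pcp}. The separation of classes 4 and 5 below is the familiar real and quaternionic dichotomy for an antilinear symmetry; compare \cite{dyson}.

\begin{theorem}\label{const}
Let $\S$ be admissible, have $*$-eigensymmetry, and satisfy $\Omega_\S=\Ch$. Then there are $S_1,S_2\in\GL_n(\C)$ such that $S_1\S S_2$ is contained in class 1 or 2 if $*=T$, and in class 3, 4 or 5 if $*=H$. In particular, $m$ is even if $*=T$.
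\end{theorem}

\pf Put $P^\dagger=z^mP^\star$ and $P^\sharp=z^mP^\sigma$. Both operations are involutions of $\Pol_m$. By Theorem~\ref{recip}, for one of the choices $B_P=P^\dagger$ and $B_P=P^\sharp$ there are $U,V\in\GL_n(K)$ with
\[
B_PV=UP,\qquad P\in\S.
\]
Multiply $(U,V)$ by a scalar so that its entries are polynomials without a common zero, and let $e$ be their largest degree. The families $P(\lam)$ and $B_P(\lam)$ are transitive at every $\lam\in\Ch$, so their determinants are nonzero forms by Theorem~\ref{frobenius}(i). By Lemma~\ref{schur}, $V(\lam)$ is invertible for all $\lam\in\C$, so $\det V$ is constant. The same lemma, applied to the coefficients of $z^{m+e}$, shows that the coefficient of $z^e$ in $V$ is invertible. Thus $\det V$ has degree $ne$. Hence $e=0$, and $U,V$ are constant.

Suppose that $P^\dagger V=UP$. Applying $\dagger$ gives $P^\dagger U^*=V^*P$, so $U^*=cV$ by Lemma~\ref{schur}. Therefore $(UP)^\dagger=c\,UP$, and $c^*c=1$. If $*=H$, multiplying $U$ by a suitable scalar makes $c=1$, which gives class 3. If $*=T$, evaluation at $\pm1$ gives
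\[
(UP(1))^T=c\,UP(1),\qquad (UP(-1))^T=(-1)^mc\,UP(-1).
\]
A family of skew-symmetric matrices is not transitive. Hence $c=1$ and $m$ is even, which gives class 1.

Suppose that $P^\sharp V=UP$ and $*=T$. Then $P(1)V=UP(1)$, so Lemma~\ref{schur} gives $U=V=cI$ and $P^\sharp=P$. If $m$ were odd, every $P(-1)$ would vanish. So we have class 2.

Suppose finally that $P^\sharp V=UP$ and $*=H$. Applying $\sharp$ gives $P\overline V=\overline UP^\sharp$, and hence $P\,\overline VV=\overline UU\,P$. Thus $\overline VV=\overline UU=cI$. The number $c$ is real, since also $V\overline V=cI$. By scaling we may take $c=\pm1$. An antilinear map whose square is $\pm I$ is a real or quaternionic structure. So there are invertible $S_1,S_2$ with
\[
U=\overline{S_1}^{\,-1}J_cS_1,\qquad V=\overline{S_2}J_cS_2^{-1},
\]
where $J_1=I$ and $J_{-1}=J$. Then $(S_1PS_2)^\sharp=J_c(S_1PS_2)J_c^{-1}$, which gives class 4 or 5. \eproof

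\begin{corollary}\label{bounded}
Let $\S$ be a structure with $*$-eigensymmetry and a movable simple eigenvalue. If $\kappa_\S$ is bounded on $\C$, then $S_1\S S_2$ is contained in class 1, 2 or 5 for some $S_1,S_2\in\GL_n(\C)$. For each of these three full classes, $\kappa_\S$ is bounded.
\end{corollary}

\pf Consider the maps $\Delta\mapsto\sum_jv_j\Delta_jx$, where $\Delta_j$ are the coefficients of $\Delta\in\S$, the vector $x$ is a unit vector, and $v$ is a unit vector on a line $\C\Lambda(\lam)$ with $\lam\in\Ch$. They form a compact connected family. If $\kappa_\S$ is bounded, (\ref{gap}) and continuity show that they all have the same real rank $r$.

The triples $(P,\lam,[x])$ with $P(\lam)x=0$ then form a manifold of real dimension $2n+\dim_\R\S-r$. Near a triple at which $\lam$ is a simple eigenvalue, the projection to $\S$ is injective. Hence $r=2n$, and Theorem~\ref{const} applies. Classes 3 and 4 are excluded: there $P(1)$ is Hermitian or real, so $E_{1,e_1}$ has rank less than $2n$.

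Conversely, for classes 1, 2 and 5 all the maps have rank $2n$. For class 5 and $|\lam|=1$ this holds because $\lam^{-m/2}P(\lam)$ runs through all quaternionic matrices. Compactness now bounds $\kappa_\S$. \eproof

\begin{remark}\label{examples}\rm
The rational factor in Theorem~\ref{recip} is needed, and so are both parts of admissibility. In these examples $*=T$.

(1) The pencils
\[
\begin{bmatrix}A+zA^T&(1-z)B\\-(1+z)B^T&D-zD^T\end{bmatrix},\qquad A,B,D\in\C^{2\times2},
\]
form an admissible structure. Multiplication by $G=\mathrm{diag}((1+z)I,(1-z)I)$ makes them $T$-palindromic. By Lemma~\ref{schur}, such a $G$ is unique up to a scalar function, so it cannot be constant.

(2) Take the upper triangular $2\times2$ quadratics with palindromic diagonal entries and an arbitrary corner entry. They have $T$-eigensymmetry and movable simple eigenvalues. For generic $\lam$, the equation $P(\lam)=0$ does not imply $P(1/\lam)=0$, so both alternatives fail.

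(3) Let $A\mapsto\widehat A$ be the Hodge star on skew-symmetric $4\times4$ matrices, an involution that preserves the Pfaffian. The pencils $A+z\widehat A$ have $T$-eigensymmetry, and $\kappa_\S(\lam)$ is finite for $\lam\ne\pm1$, but no eigenvalue is simple. Either alternative would make the Hodge star a map of the form $A\mapsto UAV$. This is impossible, because it sends the matrices that annihilate $e_4$ to a space with no common null vector.

The skew-symmetry in (3) is typical. Suppose that $\S$ is complex, that $\kappa_\S(\lam)$ is finite, and that the values $P(\lam)$ form a space of dimension at least two containing an invertible matrix. By Lemma~\ref{skew}, that space is transitive or is equivalent to a space of skew-symmetric matrices. We do not classify the pairings in the skew-symmetric case.
\end{remark}

\section{Structured backward error and structures for linearizations}\label{sec4}

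A space of pencils that contains linearizations of all generic $T$-palindromic polynomials of a given degree and size $n\ge2$ has a movable simple eigenvalue. We now ask how well such a space can behave if it enforces $T$-eigensymmetry. Admissibility is not assumed in this section.

Let $s(\lam,\zeta)$ be the sine of the angle between the complex lines through $\Lambda(\lam)$ and $\Lambda(\zeta)$. For $m=1$ this is the chordal distance,
\[
s(\lam,\zeta)=\frac{|\lam-\zeta|}{\sqrt{(1+|\lam|^2)(1+|\zeta|^2)}}.
\]

\begin{theorem}\label{blowup}
Let $m$ be odd, and let $\S\subset\Pol_m$ be a complex structure with $T$-eigensymmetry and a movable simple eigenvalue. Then there is $\zeta\in\Ch$ such that
\[
\kappa_\S(\lam)\ge\frac1{s(\lam,\zeta)}\qquad\mbox{for all but finitely many }\lam\in\C.
\]
\end{theorem}

\pf If $\S$ is not admissible, then by Lemma~\ref{movable} $\kappa_\S$ is infinite outside a finite set, and any $\zeta$ will do. Otherwise Theorem~\ref{const} gives a point $\zeta\notin\Omega_\S$. Choose unit vectors $x,y$ with $y^H\Delta(\zeta)x=0$ for all $\Delta\in\S$. The vector $a=(y^H\Delta_jx)_{j=0}^m$ satisfies $\|a\|_2\le\nrm{\Delta}$ and $a^T\Lambda(\zeta)=0$. Consequently
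\begin{equation}\label{angle}
|y^H\Delta(\lam)x|=|a^T\Lambda(\lam)|\le s(\lam,\zeta)\,\|\Lambda(\lam)\|_2\,\nrm{\Delta}.
\end{equation}
For finite $\lam\in\Omega_\S$ there is $P\in\S$ with $P(\lam)x=\|\Lambda(\lam)\|_2\,y$. Then $\eta(\lam,x,P)=1$, while (\ref{angle}) gives $\eta^\S(\lam,x,P)\ge1/s(\lam,\zeta)$. By Lemma~\ref{trans}, only finitely many $\lam$ have been left out. \eproof

Let $\S_p$ and $\S_{ap}$ be the $T$-palindromic and $T$-anti-palindromic pencils of size $n\ge2$. For $\lam\ne-1$ and $r=-P(\lam)x$, the formula of \cite[Theorem 3.2]{adh} reads
\[
\eta^{\S_p}(\lam,x,P)^2=\frac{2|x^Tr|^2}{|1+\lam|^2}+\frac{2(\|r\|_2^2-|x^Tr|^2)}{1+|\lam|^2}.
\]
To check it, take $x=e_1$ by a unitary congruence, and minimize $2\|A\|_F^2$ subject to $(1+\lam)a_{11}=r_1$ and $a_{j1}+\lam a_{1j}=r_j$ for $j>1$. Every residual $r$ occurs, and $z\mapsto-z$ exchanges $\S_p$ and $\S_{ap}$. Hence, for $\lam\ne-1$ and $\lam\ne1$ respectively,
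\begin{equation}\label{pal}
\kappa_{\S_p}(\lam)=\max\Big\{\sqrt2,\frac1{s(\lam,-1)}\Big\},\qquad
\kappa_{\S_{ap}}(\lam)=\max\Big\{\sqrt2,\frac1{s(\lam,1)}\Big\}.
\end{equation}
Now $s(\lam,-1)\le1/\sqrt2$ exactly when $\mathrm{Re}\,\lam\le0$. So $\S_p$ attains the bound of Theorem~\ref{blowup}, with $\zeta=-1$, at every other point of that half-plane.

\begin{corollary}\label{optimal}
Let $\S_1$ and $\S_2$ be complex structures of pencils, of any sizes, each with $T$-eigensymmetry and a movable simple eigenvalue. Then $\kappa_{\S_1}$ and $\kappa_{\S_2}$ are unbounded, and
\[
\sup_{\lam\in\C}\ \min\{\kappa_{\S_1}(\lam),\kappa_{\S_2}(\lam)\}\ge\sqrt2.
\]
Equality holds for the pair $\S_p,\S_{ap}$.
\end{corollary}

\pf Theorem~\ref{blowup} gives points $\zeta_1,\zeta_2$ near which the respective functions are unbounded. Two points of the Riemann sphere at angle $\theta$ have chordal distance $\sin(\theta/2)$. So the midpoint of a shortest arc from $\zeta_1$ to $\zeta_2$ has chordal distance at most $1/\sqrt2$ from both. Let $\lam$ tend to this midpoint, avoiding the finitely many exceptional points. This proves the inequality. By (\ref{pal}), $\kappa_{\S_p}(\lam)=\sqrt2$ for $\mathrm{Re}\,\lam\ge0$, and $\kappa_{\S_{ap}}(\lam)=\sqrt2$ for $\mathrm{Re}\,\lam\le0$. \eproof

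\begin{remark}\rm
The quantity $\kappa_\S$ involves all approximate eigenvectors of the pencil, whereas the comparison in \cite{adh} uses those of Kronecker product form. It measures the cost of turning a small residual into a small structured perturbation. Corollary~\ref{optimal} therefore does not conflict with \cite{dpv}, where the analysis starts from a small structured perturbation of the pencil.
\end{remark}

Our last result replaces the assumption on backward errors by an algorithmic one. We say that $\S$ \emph{allows deflation} if for every $x\ne0$ there are $S_1,S_2\in\GL_n(\C)$ with $S_1\S S_2=\S$ and $S_2e_1\in\C x$. That is, any computed eigenvector can be moved to the first coordinate by an equivalence that preserves the structure. Unitary congruences do this for $\S_p$ and $\S_{ap}$.

\begin{theorem}\label{deflation}
Let $\S$ be a complex structure of pencils with $T$-eigensymmetry and a movable simple eigenvalue. If $\S$ allows deflation, then there is $G_0\in\GL_n(\C)$ such that the pencils in $G_0\S$ are all $T$-palindromic or all $T$-anti-palindromic.
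\end{theorem}

\pf The matrices $S_2$ that occur in pairs with $S_1\S S_2=\S$ form a group. It acts transitively on the lines of $\C^n$, and hence irreducibly. The rank of $E_{\lam,x}$ is therefore independent of $x$. So $\S$ is admissible, and Theorem~\ref{recip} applies.

Suppose that alternative (b) holds. Replacing $P$ by $S_1PS_2$ in $P^\sigma V=UP$ and using Lemma~\ref{schur} gives $S_2VS_2^{-1}=cV$, where $c^n=1$. So the matrices $S_2$ permute the eigenvectors of $V(\lam)$ whenever $\lam$ is not a pole of $V$. Every nonzero vector is then an eigenvector, so $V$ is scalar, and we may take $V=I$. By Lemma~\ref{movable}, some regular $P\in\S$ has an eigenpair $(\lam,x)$ such that $\lam\notin\{0,\pm1\}$ and $\lam$ is not a pole of $U$. Then
\[
P(1/\lam)x=U(\lam)P(\lam)x=0.
\]
The vector polynomial $P(z)x$ has degree at most one and two distinct zeros. It vanishes identically, which contradicts regularity.

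So alternative (a) holds for some $G$. It also holds for $S_2^{-T}GS_1$, because
\[
S_2^{-T}GS_1P=S_2^{-T}\,(G\,S_1PS_2)\,S_2^{-1}.
\]
Alternative (a) gives the equation $P^\star(z^\ell G^\star)=GP$. Hence Lemma~\ref{schur} yields $S_2^{-T}GS_1=cG$, and taking determinants shows that $c$ is constant. Let $G_0$ be an invertible value of $G$. Then $G(z)G_0^{-1}$ commutes with the irreducible group of all $S_2^{-T}$, so $G=gG_0$ with $g\in K$.

It follows that $z(G_0P)^\star=h\,G_0P$ for a fixed $h\in K$ and all $P\in\S$. For regular $P$, eigensymmetry says that $\det(zP^\star)$ is a constant multiple of $\det P$. So $h^n$, and hence $h$, is constant. Since $Q\mapsto zQ^\star$ is a linear involution on pencils, $h=\pm1$. \eproof

In summary, the $T$-palindromic polynomials of even degree have bounded $\kappa_\S$, by Corollary~\ref{bounded}. Every complex linear space of pencils that linearizes them and enforces their eigensymmetry loses this property. Switching between the two classes of \cite{adh} restores it with the smallest constant that two such spaces can achieve.

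\section{Conclusion}

For admissible complex structures, every pairing of generic eigenvalues comes from a substitution, possibly combined with $T$-palindromic structure, up to rational equivalence. Admissible structures with $*$-eigensymmetry that are transitive at every point lie, up to constant equivalence, in five explicit classes. Among complex spaces of pencils with $T$-eigensymmetry and a movable simple eigenvalue, the palindromic and anti-palindromic classes form an optimal pair, and up to equivalence they contain all such spaces that allow deflation. Nonlinear classes, such as symplectic pencils, and structures without a movable simple eigenvalue are outside these results.

\appendix
\section{Appendix}

In the following lemmas $\F$ is an algebraically closed field of characteristic zero. The first four are standard arguments, given in the form we need.

\begin{lemma}\label{schur}
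Let $A,B:\W\to\F^{n\times n}$ be linear, let $A$ have transitive image, and let $\det B\not\equiv0$. The solutions $(U,V)$ of $BV=UA$ form a space of dimension at most one. In a nonzero solution both matrices are invertible.
\end{lemma}

\pf If $Vx=0$ for some $x\ne0$, transitivity gives $U=0$. Then $V=0$, because some $B(w)$ is invertible. So in a nonzero solution $V$ is invertible, and then so is $U$. Any two solutions have a nontrivial linear combination in which $V$ is singular, and that combination must be zero. \eproof

\begin{lemma}[see \cite{beau}]\label{curve}
Let $D$ be an $n\times n$ matrix of linear forms on $\PP^2$ over $\F$ such that $\det D$ defines a smooth curve $\Gamma$. Let $\cM$ be the dual of the line bundle $\ker D\subset\cO_\Gamma^n$. Then $\deg\cM=n(n-1)/2$ and $H^0(\Gamma,\cM(-1))=0$.
\end{lemma}

\pf Smoothness forces $D$ to have rank $n-1$ on $\Gamma$, and $D^T$ gives an exact sequence
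\[
0\to\cO_{\PP^2}(-1)^n\to\cO_{\PP^2}^n\to\cM\to0.
\]
Hence $\chi(\cM)=n$ and $H^0(\cM(-1))=0$. The genus of $\Gamma$ is $(n-1)(n-2)/2$, so the degree follows from the Riemann--Roch theorem. \eproof

\begin{lemma}\label{descent}
Let a family of matrices over $K$ contain $I$ and be transitive over $\overline K$. Suppose that the traces of all products of its members lie in $K_1=\C(\psi)$, where $\psi\in K$ is nonconstant. Then the family is simultaneously similar over $K$ to a family of matrices over $K_1$.
\end{lemma}

\pf By Burnside's theorem, there are products $W_1,\ldots,W_{n^2}$ that form a basis of $K^{n\times n}$. The matrix $(\mathrm{tr}\,W_iW_j)$ is invertible and has entries in $K_1$. Taking traces against the $W_j$ shows that every product is a $K_1$-linear combination of the $W_i$. Their $K_1$-span $\mathcal A$ is thus an algebra with $\mathcal A\otimes_{K_1}K=K^{n\times n}$, so it is central simple. By Tsen's theorem, every central simple algebra over $\C(\psi)$ is a full matrix algebra \cite{gs}. An isomorphism $\mathcal A\to K_1^{n\times n}$ extends to a $K$-automorphism of $K^{n\times n}$, and every such automorphism is inner. \eproof

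\begin{lemma}\label{symmetrize}
Let $\sigma$ be an automorphism of order two of a field $k\subset\F$, and put $X^\star=(X^\sigma)^T$. Let $\{R\}\subset k^{n\times n}$ be transitive over $\F$, and suppose that the families $R^\sigma$ and $R^T$ are simultaneously similar over $\F$. Then there is $G\in\GL_n(k)$ with $(GR)^\star=GR$ for every $R$.
\end{lemma}

\pf The linear system $GR=R^\star G$ has a nonzero solution over $\F$, and hence a nonzero solution $G_1$ over $k$. Its solution space over $k$ is stable under $\star$. Choose $\theta\ne0$ in $k$ with $\theta^\sigma=-\theta$. One of $G_1+G_1^\star$ and $\theta(G_1-G_1^\star)$ is a nonzero solution $G$ with $G^\star=G$. The kernel of $G$ is invariant under every $R$, so it is zero. Finally, $(GR)^\star=R^\star G=GR$. \eproof

The last lemma is used only in Remark~\ref{examples}.

\begin{lemma}\label{skew}
Let $\W\subset\C^{n\times n}$ be a complex space of dimension $N\ge2$ that contains an invertible matrix. Suppose that $\dim\W x=r<n$ for every $x\ne0$. Then $U\W$ consists of skew-symmetric matrices for some $U\in\GL_n(\C)$.
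\end{lemma}

\pf The pairs $(A,[x])$ with $Ax=0$ form an irreducible variety of dimension $N-r+n-1$. It maps onto the hypersurface $X$ of singular matrices in $\W$. So a general $A\in X$ has a kernel of dimension $k=n-r+1$, and $2\le k<n$. Take such an $A$, at a smooth point of $X$ near which the rank is constant. Differentiating $Ax=0$ along $X$ shows that $y^TBx=0$ for all $B$ in the tangent hyperplane, all $x\in\ker A$ and all $y\in\ker A^T$.

Fix $A'\in\W$ outside that hyperplane. For $0\ne x\in\ker A$, the annihilator of $\W x$ has dimension $k-1$ and contains $\{y\in\ker A^T:y^TA'x=0\}$. The two spaces are therefore equal, and the form $y^TA'x$ is nondegenerate on the two kernels.

It follows that the morphism $x\mapsto(\W x)^\perp$ from $\PP^{n-1}$ to the Grassmannian $\mathrm{Gr}(k-1,n)$ maps a line in $\PP(\ker A)$ isomorphically onto a line in Pl\"ucker space. So it is a linear embedding. Linear subspaces of this Grassmannian have dimension at most $\max\{k-1,n-k+1\}$. Since $k<n$, we get $k=2$. Thus $(\W x)^\perp$ is spanned by $U^Tx$ for a fixed invertible $U$, and $x^TUBx=0$ for all $x$ and all $B\in\W$. \eproof

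\begin{thebibliography}{99}

\bibitem{adh} B. Adhikari, \emph{Backward errors and linearizations for palindromic matrix polynomials}, arXiv preprint, December 2008.

\bibitem{aa} B. Adhikari and R. Alam, \emph{On backward errors of structured polynomial eigenproblems solved by structure preserving linearizations}, Linear Algebra Appl. 434 (2011); arXiv:0907.2545.

\bibitem{beau} A. Beauville, \emph{Determinantal hypersurfaces}, Michigan Math. J. 48 (2000), 39--64.

\bibitem{bkms} S. Bora, M. Karow, C. Mehl and P. Sharma, \emph{Structured eigenvalue backward errors of matrix pencils and polynomials with palindromic structures}, SIAM J. Matrix Anal. Appl. 36 (2015), 393--416.

\bibitem{dsp} C. de Seguins Pazzis, \emph{The linear preservers of non-singularity in a large space of matrices}, arXiv:1004.2467.

\bibitem{dpv} F. M. Dopico, J. P\'erez and P. Van Dooren, \emph{Structured backward error analysis of linearized structured polynomial eigenvalue problems}, Math. Comp. 88 (2019); arXiv:1612.07011.

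\bibitem{dyson} F. J. Dyson, \emph{The threefold way. Algebraic structure of symmetry groups and ensembles in quantum mechanics}, J. Math. Phys. 3 (1962), 1199--1215.

\bibitem{eaton} M. L. Eaton, \emph{On linear transformations which preserve the determinant}, Illinois J. Math. 13 (1969).

\bibitem{eis} D. Eisenbud, \emph{Linear sections of determinantal varieties}, Amer. J. Math. 110 (1988), 541--575.

\bibitem{pcp} H. Fassbender, D. S. Mackey, N. Mackey and C. Schr\"oder, \emph{Structured polynomial eigenproblems related to time-delay systems}, Electron. Trans. Numer. Anal. 31 (2008), 306--330.

\bibitem{frob} G. Frobenius, \emph{\"Uber die Darstellung der endlichen Gruppen durch lineare Substitutionen}, Sitzungsber. Preuss. Akad. Wiss. Berlin (1897), 994--1015.

\bibitem{gs} P. Gille and T. Szamuely, \emph{Central Simple Algebras and Galois Cohomology}, Cambridge University Press, 2006.

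\bibitem{hart} R. Hartshorne, \emph{Algebraic Geometry}, Springer, 1977.

\bibitem{kmr} J. O. Kleppe and R. M. Mir\'o-Roig, \emph{The representation type of determinantal varieties}, arXiv:1803.08303.

\bibitem{llw} R.-C. Li, W.-W. Lin and C.-S. Wang, \emph{Structured backward error for palindromic polynomial eigenvalue problems}, Numer. Math. 116 (2010), 95--122.

\bibitem{good} D. S. Mackey, N. Mackey, C. Mehl and V. Mehrmann, \emph{Structured polynomial eigenvalue problems: good vibrations from good linearizations}, SIAM J. Matrix Anal. Appl. 28 (2006), 1029--1051.

\bibitem{smith} D. S. Mackey, N. Mackey, C. Mehl and V. Mehrmann, \emph{Smith forms of palindromic matrix polynomials}, Electron. J. Linear Algebra 22 (2011), 53--91.

\bibitem{rv} Z. Reichstein and A. Vistoli, \emph{On the dimension of the locus of determinantal hypersurfaces}, arXiv:1602.08623.

\end{thebibliography}

\end{document}
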